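# Semismooth Newton Methods for Dirichlet Control of the Undamped Wave Equation with Spatially Compact Control Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained Dirichlet control of the undamped wave equation with an $L^2$ tracking functional is studied. The control is square integrable in time and acts through a compact operator in space. This covers the unrestricted problem in one space dimension and finitely many actuators in any dimension. The smoothing property behind the known convergence theorem fails for these problems. On convex polytopes, and on smooth domains satisfying a condition on normal billiard rays, the Hessian of the tracking term is shown to be a compact perturbation of an explicit delay operator. If this operator is used to predict the active sets, a safeguarded primal-dual active set method converges globally and q-superlinearly for every cost parameter $\alpha>0$. The unmodified method converges locally and r-superlinearly if the delays are commensurable and $\alpha$ exceeds the norm of the delay operator. In one dimension this threshold cannot be lowered.

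**Key words.** semismooth Newton methods, wave equation, Dirichlet control, control constraints, superlinear convergence, billiard rays

**AMS subject classifications.** 49M15, 49J20, 35L05

## 1. Introduction

This paper concerns semismooth Newton methods for Dirichlet boundary control of the wave equation without damping. Let $\Omega\subset\mathbb R^n$ be a bounded domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Let $\Lambda$ be a finite measure space, $\omega=(0,T)\times\Lambda$ and $U=L^2(\omega)$. The problem is

$$
\text{Minimize}\quad \tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_U^2\quad\text{subject to}\quad u_a\le u\le u_b, \tag{1.1}
$$

where $y$ is the very weak solution of

$$
y_{tt}-\Delta y=f\ \text{ in }Q,\qquad y(0)=y_0,\quad y_t(0)=y_1,\qquad y(t)|_{\partial\Omega}=Ru(t). \tag{1.2}
$$

Here $\alpha>0$, $y_d,f\in L^2(Q)$, $y_0\in L^2(\Omega)$, $y_1\in H^{-1}(\Omega)$, and $u_a\le u_b$ belong to $U$. The operator $R:L^2(\Lambda)\to L^2(\partial\Omega)$ is assumed to be compact. For $n=1$ the identity is compact, so the standard Dirichlet control problem is included. For $n\ge2$ the main example is $Ru(t)=\sum_{i=1}^N u_i(t)g_i$ with arbitrary $g_i\in L^2(\partial\Omega)$.

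Write the reduced gradient as $\alpha u-q(u)$. Kröner, Kunisch and Vexler [9, Theorem 2.10] proved local superlinear convergence of the semismooth Newton method, for bounds in $L^r(\omega)$, under the smoothing assumption

$$
q:L^2(\omega)\to L^r(\omega)\ \text{ is continuous for some } r>2. \tag{1.3}
$$

They verified (1.3) for distributed control, for Neumann control, and for Dirichlet control with strong damping. For undamped Dirichlet control they showed by a one-dimensional example that (1.3) fails, and their theorem gives no information in this case.

We extend their theorem to Hessians that have a part with no smoothing, and we determine this part for (1.1), (1.2). The domain is either a convex polytope, or a smooth domain in which almost every normal billiard ray has only finitely many reflections up to time $T$, none of them tangential or orthogonal. The latter condition holds for all $T$ if $\Omega$ is convex, has an analytic boundary of positive curvature, and is not of constant width. The nonsmoothing part is an operator $M$ built from $R$ and finitely many time delays. Applying it requires no solution of a wave equation. On these domains we prove the following.

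1. If the active sets are predicted with the help of $M$, a safeguarded method converges q-superlinearly from every starting point, for every $\alpha>0$. Each iteration solves one linear system of the same form as in [9]. In the simplest cases the prediction only replaces the constant $c=\alpha$ in the complementarity function by $c(t)=\alpha+T-t$.
2. The unmodified method of [9] converges locally and r-superlinearly if the delays are commensurable and $\alpha>\|M\|$.
3. For $\Omega=(0,1)$ and $R=I$, the number $\|M\|$ is an explicit eigenvalue. For every smaller $\alpha$ there are data for which the unmodified method has cycles arbitrarily close to the solution.

No strict complementarity is needed. All results are in function space. They do not cover $R=I$ for $n\ge2$.

The function space theory of semismooth Newton methods is developed in [5, 13], and a recent globalization is given in [14]. Loss of superlinear convergence for obstacle and Signorini problems is discussed in [11]. We know of no earlier superlinear convergence theorem for undamped Dirichlet control with $L^2$ tracking.

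Several ingredients are borrowed. Choosing $c$ so as to cancel a nonsmoothing multiple of the identity is done in [5, 6]. Solving a simpler nonlinear problem before each Newton step is a form of nonlinear preconditioning [2], and variational inequalities are solved inside a semismooth Newton iteration in [3]. The safeguard by a contraction follows [1]. Travelling waves are a standard tool for constrained control in one dimension, see [4]. Conditions on normally returning rays are familiar from the study of integrals of eigenfunctions [15, 16].

Section 2 contains the abstract convergence theory. Section 3 analyzes the solution operator of the state equation, and Section 4 applies the results to (1.1), (1.2).

## 2. Semismooth Newton methods without a smoothing property

In this section $\omega$ is any finite measure space and $\|\cdot\|$ is the norm of $U=L^2(\omega)$. We minimize over $\{u_a\le u\le u_b\}$ a quadratic functional with gradient $\alpha u-q(u)$, where

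$$
q(u)=q(0)-Hu
$$

and $H$ is bounded, self-adjoint and nonnegative. Let $P$ be the pointwise projection onto $[u_a,u_b]$. The unique solution satisfies $u^*=P(z^*)$ with $z^*=q(u^*)/\alpha$.

A function $z\in U$ determines the sets

$$
\mathcal A^b=\{z>u_b\},\qquad \mathcal A^a=\{z<u_a\},\qquad \mathcal I=\omega\setminus(\mathcal A^a\cup\mathcal A^b).
$$

Let $\mathcal N(z)$ be the unique $u\in U$ with $u=u_b$ on $\mathcal A^b$, $u=u_a$ on $\mathcal A^a$ and $\alpha u=q(u)$ on $\mathcal I$. The semismooth Newton method in its active set form [9, Algorithm 2.11] is

$$
u_{k+1}=\mathcal N\big(q(u_k)/\alpha\big). \tag{2.1}
$$

Convergence is *q-superlinear* if $\|u_{k+1}-u^*\|=o(\|u_k-u^*\|)$, and *r-superlinear* if $\|u_k-u^*\|^{1/k}\to0$.

**Definition 2.1.** A set $\mathcal E\subset L^2(\omega)$ is *equi-integrable* if $\sup_{f\in\mathcal E}\|(|f|-L)_+\|\to0$ as $L\to\infty$.

Relatively compact subsets of $L^2(\omega)$ and bounded subsets of $L^r(\omega)$, $r>2$, are equi-integrable. The property is preserved by sums, scalar multiples and pointwise domination. It implies that $\sup_{f\in\mathcal E}\|\chi_Ef\|\to0$ as $|E|\to0$.

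**Lemma 2.2.** *Let $z\in U$ and $e=\mathcal N(z)-u^*$, and let $D$ be multiplication by $\chi_{\mathcal I}$. Then*

$$
e+\alpha^{-1}DHe=r,\qquad r=\begin{cases}u_b-u^*&\text{on }\mathcal A^b,\\ u_a-u^*&\text{on }\mathcal A^a,\\ z^*-u^*&\text{on }\mathcal I.\end{cases} \tag{2.2}
$$

*Moreover, $|r|\le|z-z^*|$ and $\|e\|\le C_0\|r\|$ with $C_0=2+\|H\|/\alpha$. If $\mathcal E$ is equi-integrable and $z-z^*=\varepsilon f+h$ with $f\in\mathcal E$, then*

$$
\|e\|\le 2C_0\|h\|+o(\varepsilon)\qquad(\varepsilon\downarrow0), \tag{2.3}
$$

*uniformly in $f\in\mathcal E$ and $h\in U$.*

*Proof.* Equation (2.2) follows from the definition of $\mathcal N$ and from $q(u^*+e)=\alpha z^*-He$. It gives $(I-D)e=(I-D)r$ and

$$
(\alpha+DHD)De=\alpha Dr-DH(I-D)r .
$$

Hence $\|e\|\le C_0\|r\|$. We can also write $r=P(z)-P(z^*)-D(z-z^*)$. The difference quotients of $P$ lie in $[0,1]$, so $|r|\le|z-z^*|$.

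Let $d>0$ be the pointwise minimum of $1$ and the nonzero numbers among $|z^*-u_a|$ and $|z^*-u_b|$. Where $0<|z-z^*|<d$, the projection is affine between $z^*$ and $z$, with slope $\chi_{\mathcal I}$. Therefore $r=0$ on $\{|z-z^*|<d\}$.

Let $\delta>0$. Truncating $f$ at a level $L=L(\delta,\mathcal E)$, we write $z-z^*=b+h'$ with $|b|\le L\varepsilon$ and $\|h'\|\le\|h\|+\delta\varepsilon$. Where $|h'|\ge|b|$ we have $|r|\le2|h'|$. Elsewhere $|z-z^*|\le2L\varepsilon$. Thus

$$
\|r\|\le2\|h\|+2\delta\varepsilon+2L\varepsilon\,|\{d\le2L\varepsilon\}|^{1/2}.
$$

The last measure tends to zero with $\varepsilon$. Since $\delta$ is arbitrary, (2.3) follows. $\square$

The following hypothesis replaces (1.3).

**Assumption 2.3.** We have $H=M+K$, where $M$ is bounded, self-adjoint and nonnegative and maps equi-integrable sets to equi-integrable sets, and $K$ maps the unit ball to an equi-integrable set.

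To predict the active sets at an iterate $u$, we use the model problem

$$
\min_{u_a\le v\le u_b}\ \tfrac\alpha2\|v\|^2-(q(u),v)+\tfrac12\big(M(v-u),v-u\big). \tag{2.4}
$$

Its solution $v_\infty(u)$ is the fixed point of

$$
\Psi_u(v)=P\big(v-\gamma(\alpha v+M(v-u)-q(u))\big),\qquad\gamma=(\alpha+\|M\|)^{-1},
$$

which is a contraction with constant $\vartheta=1-\gamma\alpha$. For $m\in\mathbb N$ put $v_m(u)=\Psi_u^m(u)$. For $m\in\mathbb N\cup\{\infty\}$ put

$$
\zeta_m(u)=\alpha^{-1}\big(q(u)-M(v_m(u)-u)\big).
$$

Whatever $m$ is, this requires only one evaluation of $q$.

For the safeguard fix $0<\gamma_0\le(\alpha+\|H\|)^{-1}$ and set

$$
\Phi(u)=P\big(u-\gamma_0(\alpha u-q(u))\big),\qquad \operatorname{res}(u)=\|u-\Phi(u)\|.
$$

**Algorithm 2.4.**

1. Choose $u_0\in U$ and $m_k\in\mathbb N\cup\{\infty\}$ with $m_k\to\infty$. Set $k=0$.
2. Compute $\hat u_k=\mathcal N(\zeta_{m_k}(u_k))$.
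3. If $\operatorname{res}(\hat u_k)\le\operatorname{res}(\Phi(u_k))$, set $u_{k+1}=\hat u_k$. Otherwise set $u_{k+1}=\Phi(u_k)$.
4. Increase $k$ by one and return to step 2.

**Theorem 2.5.** *Let Assumption 2.3 hold. Then the iteration $u_{k+1}=\mathcal N(\zeta_\infty(u_k))$ converges q-superlinearly to $u^*$ if $\|u_0-u^*\|$ is small enough. Algorithm 2.4 converges q-superlinearly to $u^*$ for every $u_0\in U$.*

*Proof.* Let $e=u-u^*$ and $\varepsilon=\|e\|>0$. We have $u^*=P(u^*-\gamma\alpha(u^*-z^*))$ and $q(u)=\alpha z^*-Me-Ke$. Hence, pointwise,

$$
|\Psi_u(v)-u^*|\le|v-u^*|+\gamma|M(v-u^*)|+\gamma|Ke|. \tag{2.5}
$$

Put $w_j=\Psi_u^j(u^*)$. By (2.5) and induction, for each fixed $j$ the functions $(w_j-u^*)/\varepsilon$, $u\ne u^*$, form an equi-integrable set.

Inequality (2.5) also gives $\|\Psi_u(u^*)-u^*\|\le C\varepsilon$. By contractivity, $\|v_\infty(u)-u^*\|\le C\varepsilon$ and

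$$
\|v_m(u)-w_j\|\le C(\vartheta^m+\vartheta^j)\varepsilon ,
$$

where $\vartheta^\infty=0$ and $C$ is independent of $u,m,j$. Now

$$
\alpha(\zeta_m(u)-z^*)=-\big(M(w_j-u^*)+Ke\big)-M(v_m(u)-w_j).
$$

We apply (2.3), with the last term giving $h$. Since $j$ can be taken arbitrarily large,

$$
\|\mathcal N(\zeta_m(u))-u^*\|\le\big(C\vartheta^m+o(1)\big)\|u-u^*\|\qquad(u\to u^*), \tag{2.6}
$$

uniformly in $m$. This proves the first claim.

The map $\Phi$ is a contraction with constant $1-\gamma_0\alpha$ and fixed point $u^*$. Therefore

$$
\gamma_0\alpha\|u-u^*\|\le\operatorname{res}(u)\le2\|u-u^*\|,\qquad \operatorname{res}(u_{k+1})\le(1-\gamma_0\alpha)\operatorname{res}(u_k),
$$

and $u_k\to u^*$. Finally, $\operatorname{res}(u_{k+1})\le\operatorname{res}(\hat u_k)$ gives $\|u_{k+1}-u^*\|\le2(\gamma_0\alpha)^{-1}\|\hat u_k-u^*\|$, and (2.6) applies. $\square$

**Remark 2.6.** Under (1.3) one can take $M=0$. Then $\zeta_\infty(u)=q(u)/\alpha$, so Theorem 2.5 contains [9, Theorem 2.10], with bounds that need only lie in $L^2(\omega)$.

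We turn to the unmodified iteration (2.1). Suppose that $\omega$ is a measurable subset of a product $\omega_0\times F$ of finite measure spaces. We extend functions by zero and write $[f](s)=\|f(s,\cdot)\|_{L^2(F)}$.

**Lemma 2.7.** *(a) If $\mathcal E\subset L^2(\omega)$ is equi-integrable, so is $\{[f]:f\in\mathcal E\}\subset L^2(\omega_0)$.*

*(b) Let $\mathcal E_0\subset L^2(\omega_0)$ and $\mathcal E_F\subset L^2(F)$ be equi-integrable. Then so is the set of all $f\in L^2(\omega)$ for which there is $a\in\mathcal E_0$ with $f(s,\cdot)\in a(s)\mathcal E_F$ for almost every $s$.*

*Proof.* For (a) use $[f]\le L|F|^{1/2}+[(|f|-L)_+]$. For (b) use
$$(|ag|-L^2)_+\le(|a|-L)_+|g|+|a|(|g|-L)_+ . \qquad\square$$

**Assumption 2.8.** We have $(Mf)(s,\cdot)=M(s)f(s,\cdot)$ with self-adjoint operators $0\le M(s)\le\|M\|$ on $L^2(F)$. The set $\mathcal E_F=\{M(s)g: s\in\omega_0,\ \|g\|_{L^2(F)}\le1\}$ is equi-integrable in $L^2(F)$.

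**Theorem 2.9.** *Let Assumptions 2.3 and 2.8 hold, and let $\alpha>\|M\|$. If $\|u_0-u^*\|$ is small enough, then (2.1) converges r-superlinearly to $u^*$.*

*Proof.* Put $\kappa=\|M\|/\alpha$. Fix $0<\eta<\min\{1/3,(1-\kappa)/2\}$ and $m\in\mathbb N$. Let $e_k=u_k-u^*$, $\varepsilon=\|e_0\|>0$ and $z_k=q(u_k)/\alpha$. Let $D_k,r_k$ belong to $z_k$ as in Lemma 2.2. That lemma gives $\|e_{k+1}\|\le C\|e_k\|$.

*Step 1: a recursion on each fibre.* The operator

$$
G_k=M(\alpha+D_kM)^{-1}=M^{1/2}(\alpha+M^{1/2}D_kM^{1/2})^{-1}M^{1/2}
$$

acts separately for each $s$. The second expression gives $[G_kg]\le\kappa[g]$. The first gives

$$
(G_kg)(s,\cdot)\in(\alpha-\|M\|)^{-1}[g](s)\,\mathcal E_F. \tag{2.7}
$$

From (2.2) and $z_{k+1}-z^*=-He_{k+1}/\alpha$ we obtain

$$
z_{k+1}-z^*=-G_kr_k+p_k,\qquad p_k=\alpha^{-1}(G_kD_k-I)Ke_{k+1}. \tag{2.8}
$$

Put $\rho_k=[r_k]$ and $\xi=\frac2\alpha\sum_{i=1}^{m+1}[Ke_i]$. For $k\le m$ we then have $[p_k]\le\xi$ and

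$$
|r_{k+1}|\le|G_kr_k|+|p_k|,\qquad\rho_{k+1}\le\kappa\rho_k+\xi. \tag{2.9}
$$

*Step 2: only boundedly many steps are slow.* We claim that there is $N$, depending on $\eta$ but not on $m,s,u_0$, such that

$$
\rho_m(s)>\xi(s)/\eta\quad\Longrightarrow\quad\rho_m(s)\le(2\eta)^{m-N}\rho_0(s). \tag{2.10}
$$

Fix $s$ with $\rho_m>\xi/\eta$. By (2.9), the inequality $\rho_k\le\xi/\eta$ persists once it holds. So $\xi<\eta\rho_k$ for all $k\le m$, and consequently

$$
\rho_{k+1}\le\tfrac{1+\kappa}2\,\rho_k . \tag{2.11}
$$

Call $k<m$ *slow* if $\rho_{k+1}>2\eta\rho_k$.

By (2.7) there is $\beta=\beta(\eta)>0$ such that $[\chi_EG_kr_k]\le\eta\rho_k/2$ whenever $E\subset F$ and $|E|\le2\beta$. For such $E$, (2.9) gives $[\chi_Er_{k+1}]\le3\eta\rho_k/2$. Put $c=\eta/(2|F|^{1/2})$. The part of $r_{k+1}$ where $|r_{k+1}|\le c\rho_k$ has norm at most $\eta\rho_k/2$. Hence, for slow $k$, the set $\{|r_{k+1}|>c\rho_k\}$ has measure greater than $2\beta$. By Chebyshev's inequality and (2.11), the set

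$$
E_k=\{c\rho_k<|r_{k+1}|\le\beta^{-1/2}\rho_k\}\subset F
$$

then has measure at least $\beta$.

At a given point of $F$, (2.2) shows that $|r_{k+1}|$ equals one of three numbers $a$ that do not depend on $k$. Membership in $E_k$ requires $\sqrt\beta\,a\le\rho_k<a/c$ for one of them. By (2.11) this happens for at most $N_0$ indices, where $N_0$ depends only on $c,\beta,\kappa$. So there are at most $N=N_0|F|/\beta$ slow indices, and (2.10) follows.

*Step 3: conclusion.* Let $\chi$ be the indicator function of $\{s:\rho_m\le\xi/\eta\}$. By (2.8),

$$
z_{m+1}-z^*=\varepsilon f+h,\qquad f=\varepsilon^{-1}(p_m-\chi G_mr_m),\qquad h=-(1-\chi)G_mr_m .
$$

For fixed $m$, the functions $\xi/\varepsilon$ are equi-integrable as $u_0$ varies, by Assumption 2.3 and Lemma 2.7(a). By (2.7) and Lemma 2.7(b), so are the functions $f$. By (2.10), $\|h\|\le(2\eta)^{m-N}\|r_0\|$. Thus (2.3) gives

$$
\|e_{m+2}\|\le\big(C(2\eta)^{m-N}+o(1)\big)\|e_0\|\qquad(\|e_0\|\to0),
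$$

with $C$ independent of $m$.

Choose $m$ with $C(2\eta)^{m-N}<(3\eta)^{m+2}$. Then $\|e_{m+2}\|\le(3\eta)^{m+2}\|e_0\|$ for all small $e_0$. Together with $\|e_{k+1}\|\le C\|e_k\|$, one choice of $\eta$ proves local convergence. For a convergent sequence we may restart at a late index with any admissible $\eta$. This gives $\limsup_k\|e_k\|^{1/k}\le3\eta$, and $\eta$ can be arbitrarily small. $\square$

## 3. On the solution operator of the state equation

Let $B$ map Dirichlet data to the solution of the wave equation with $f=0$ and $y_0=y_1=0$. On the domains considered here, $B:L^2(\Sigma)\to L^2(Q)$ is bounded [9, Theorem 3.3]. For (1.1), (1.2) we have $H=R^*B^*BR$, with $R$ acting at each time.

### 3.1. Normal rays

The *normal ray* $X_x(s)$ leaves $x\in\partial\Omega$ at $s=0$ along the inner normal, moves with unit speed and is reflected specularly. We call $x$ *regular* if this ray meets $\partial\Omega$ only finitely often for $s\in[0,T]$, always transversally and at points where $\partial\Omega$ is smooth.

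**Assumption 3.1.** One of the following holds.

- **(P)** $\Omega$ is a convex polytope. For $n=1$ this means an interval.
- **(S)** $n\ge2$ and $\partial\Omega$ is of class $C^\infty$. Almost every $x\in\partial\Omega$ is regular, and its normal ray does not meet $\partial\Omega$ orthogonally for $s\in(0,T]$.

Every smooth domain satisfies (S) for small $T$, since the normal rays do not yet reach the boundary. Many domains satisfy it for all $T$.

**Proposition 3.2.** *Let $n\ge2$, and let $\Omega$ be convex with real analytic boundary and positive principal curvatures. If $\Omega$ is not of constant width, then (S) holds for every $T$. In particular, (S) holds for every ellipsoid other than a ball.*

*Proof.* By convexity all reflections are transversal. Let $a_k$ be the angle between a ray and the tangent plane at its $k$th reflection. Positive curvature implies that the next chord has length comparable to $a_k$, and that $a_{k+1}\ge a_k-Ca_k^2$. Hence $\sum a_k=\infty$, and every point is regular.

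The time $t_k(x)$ of the $k$th reflection of $X_x$ is analytic in $x$. By the first variation formula, $dt_k(x)=0$ whenever this reflection is orthogonal. If that happens on a set of positive measure, then $t_k$ is constant on the connected manifold $\partial\Omega$. Evaluating at an endpoint of a diameter gives $t_k\equiv k\operatorname{diam}\Omega$. No chord is longer than the diameter, so every normal chord has length $\operatorname{diam}\Omega$. Then $\Omega$ has constant width. $\square$

Let $\Gamma$ be the set of regular points in case (P), and the set of points described in (S) in case (S). This set is open in $\partial\Omega$.

It also has full measure in case (P). By a theorem of Sinai [12], the number of reflections of a billiard trajectory in a convex polyhedral cone is bounded by a constant depending only on the cone. Covering $\bar\Omega$ by neighbourhoods in which $\Omega$ agrees with a cone, we see that only finitely many sequences of facets can be visited up to time $T$. After a fixed sequence, the normal rays from one facet are parallel lines, parametrized isometrically by $x$. Those which meet a face of dimension at most $n-2$ correspond to a null set.

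For $x\in\Gamma$ let $\ell(x)$ be the first time in $(0,T)$ at which $X_x$ meets $\partial\Omega$ orthogonally, and let $\ell(x)=\infty$ if there is none. If $\ell(x)<\infty$, let $\iota(x)=X_x(\ell(x))$ and $\sigma(x)=(-1)^j$, where $j$ is the number of reflections in $(0,\ell(x)]$.

After an orthogonal reflection the ray retraces its path. So $\iota$ is a piecewise isometric involution that preserves $\ell$ and $\sigma$. A finite value of $\ell$ is the distance between two parallel hyperplanes obtained by unfolding a sequence of facets. Hence $\ell$ takes only finitely many finite values, which we call the *delays*. In case (S) there are none.

On $L^2(\Sigma)$ define

$$
(Wg)(t,x)=\begin{cases}\sigma(x)\,g(t-\ell(x),\iota(x))&\text{if }t>\ell(x),\\0&\text{otherwise.}\end{cases}
$$

This operator is nilpotent, so $(I-W)^{-1}=\sum_jW^j$ is a finite sum. Let $M_0$ be the nonnegative self-adjoint operator with

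$$
(M_0g,g)=\int_\Sigma\min\{\ell(x),T-t\}\,\big|(I-W)^{-1}g\big|^2\,dx\,dt. \tag{3.1}
$$

If there are no delays, $M_0$ is multiplication by $T-t$.

### 3.2. The noncompact part of the Hessian

**Theorem 3.3.** *If Assumption 3.1 holds and $R$ is compact, then $R^*(B^*B-M_0)R$ is compact on $U$.*

The operator $R$ is a norm limit of finite rank operators with range in $C_c^\infty(\Gamma)$, and $B$ and $M_0$ are bounded. It therefore suffices to fix orthonormal functions $g_1,\dots,g_N\in C_c^\infty(\Gamma)$ and to consider

$$
g(t,x)=\sum_{i=1}^Nv_i(t)g_i(x),\qquad \mathcal Q(v)=\|Bg\|^2_{L^2(Q)}-(M_0g,g).
$$

We must show that $\mathcal Q$ is *compact*, meaning that it is the quadratic form of a compact operator on $L^2(0,T)^N$. This is done in the next two lemmas. By density we may compute with $v_i\in C_c^\infty(0,T)$, extended by zero.

**Lemma 3.4.** *In case (P) the form $\mathcal Q$ is compact. For $n=1$, the operator $B^*B-M_0$ has a bounded integral kernel.*

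*Proof.* Let $j(x,s)$ be the number of reflections of $X_x$ in $(0,s)$. For $p\in\Omega$ put

$$
y^0(t,p)=\sum_{\substack{X_x(s)=p\\0<s<T}}(-1)^{j(x,s)}g(t-s,x).
$$

Use a partition of unity to split each $g_i$ into pieces on whose supports all rays follow one sequence of facets until after time $T$. By convexity, a line through $\Omega$ meets $\Omega$ in exactly one chord. Hence $y^0$ is a finite sum of plane beams

$$
v_i(t-\theta\cdot p-c)\,b(p),\qquad|\theta|=1,\quad b\in C^\infty(\bar\Omega),\quad\theta\cdot\nabla b=0. \tag{3.2}
$$

At each reflection the incoming and outgoing beams cancel on the boundary, and the last beam does not reach the boundary by time $T$. Thus $y^0$ has boundary values $g$ and zero initial data.

The wave operator maps (3.2) to $-v_i(t-\theta\cdot p-c)\Delta b$, whose $L^2(Q)$ norm is at most $C\|v\|$. The energy estimate gives $\|Bg-y^0\|_{H^1(Q)}\le C\|v\|$. So $v\mapsto Bg-y^0$ is compact with values in $L^2(Q)$. For $n=1$ it is zero, because $b$ is constant.

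It remains to expand $\|y^0\|^2$. For two beams with directions $\theta\ne\theta'$, the affine map

$$
(t,p)\mapsto(t-\theta\cdot p-c,\ t-\theta'\cdot p-c')
$$

has rank two. Their inner product is therefore $\iint k(a,a')v_i(a)v_{i'}(a')\,da\,da'$ with a bounded kernel $k$. These terms are compact.

The other terms add up to $\sum_\theta\|y_\theta\|^2$, where $y_\theta$ is the sum of the beams with direction $\theta$. Among the pairs $(x,s)$ with $(X_x(s),\dot X_x(s))=(p,\theta)$ and $s<T$, take the one with the smallest $s$. It is the only one with $s<\ell(x)$. Following the trajectory backwards shows that the others are $(\iota^j(x),s+j\ell(x))$, and that their signs differ by the factor $\sigma(x)^j$. Hence

$$
y_\theta(t,p)=\pm w(t-s,x),\qquad w=(I-W)^{-1}g.
$$

The map $(x,s)\mapsto X_x(s)$ is piecewise isometric, so

$$
\sum_\theta\|y_\theta\|^2=\int_{\partial\Omega}\int_0^{\min\{\ell(x),T\}}\int_s^Tw(t-s,x)^2\,dt\,ds\,dx=(M_0g,g).\qquad\square
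$$

For smooth domains we use the theorem of Melrose and Sjöstrand on propagation of singularities [10], [7, Chapter 24], in the following form. Let $Z$ be an extendible distribution solving the wave equation with homogeneous Dirichlet conditions on a time interval. Then its boundary wave front set is a union of maximal generalized bicharacteristics, and it contains the wave front set of the trace $\partial_nZ$. As long as a generalized bicharacteristic has finitely many reflections, all transversal, it is the usual billiard ray.

**Lemma 3.5.** *In case (S) the form $\mathcal Q$ is compact.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\partial\Omega)$. Let $Z_i$ solve the wave equation, vanish for $t<0$, and equal $g_i$ on the boundary for $t>0$. We first show that

$$
\langle\partial_nZ_i,g_j\rangle=\delta_{ij}\,\delta_0(t)+k_{ij}(t)\quad\text{for }t<T, \tag{3.3}
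$$

where $k_{ij}$ is bounded and vanishes for $t<0$.

*Short times.* We use the classical progressing wave expansion. The distance $d$ to $\partial\Omega$ is smooth on a collar $\{d<2t_0\}$. On this collar solve, along the normals,

$$
2\nabla d\cdot\nabla b_l+(\Delta d)\,b_l=\Delta b_{l-1},\qquad b_{-1}=0,
$$

with boundary values $b_0=g_i$ and $b_l=0$ for $l\ge1$. For $t<t_0$ the function

$$
Z^{(L)}=\sum_{l=0}^Lb_l\,(t-d)_+^l/l!
$$

has the same boundary values as $Z_i$. Here the term $l=0$ contains the Heaviside function. The wave operator maps $Z^{(L)}$ to $-(\Delta b_L)(t-d)_+^L/L!$. By the usual regularity theory, $Z_i-Z^{(L)}$ has any prescribed number of derivatives up to the boundary if $L$ is large.

Since $\partial_nd=-1$, this proves (3.3) for $t<t_0$. It also shows that, for $0<t<t_0$, the singularities of $Z_i$ are conormal to $\{t=d\}$ and lie on the normal rays from $\operatorname{supp}g_i$.

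*Later times.* For $t>0$, subtract from $Z_i$ the harmonic extension of $g_i$, which is smooth on $\bar\Omega$. The difference solves the homogeneous Dirichlet problem. By the propagation theorem, its singularities stay on the normal rays from the compact set $\operatorname{supp}g_i\subset\Gamma$ until slightly after $T$.

None of these rays meets the boundary orthogonally during that time. So every covector in the wave front set of $\partial_nZ_i$ has a nonzero spatial component tangent to $\partial\Omega$. Integration against a smooth function of $x$ retains only singularities whose spatial covector is zero [7, Theorem 8.2.12]. Hence $\langle\partial_nZ_i,g_j\rangle$ is smooth on $(0,T]$, and (3.3) follows.

*Energy identities.* Let $\tilde g(t)=\int_0^tg$ and $Y=B\tilde g=\sum_iv_i*Z_i$. Then $Y$ is smooth, $Y_t=Bg$, and by (3.3)

$$
\langle\partial_nY,g_j\rangle=v_j+\sum_ik_{ij}*v_i. \tag{3.4}
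$$

Put $E=\frac12(\|Y_t\|^2+\|\nabla Y\|^2)$, with norms in $L^2(\Omega)$. Green's formula gives

$$
E'=\langle\partial_nY,g\rangle,\qquad\frac d{dt}(Y_t,Y)=2\|Y_t\|^2-2E+\langle\partial_nY,\tilde g\rangle .
$$

Integrating in time, we find

$$
\|Bg\|^2_{L^2(Q)}=\int_0^T\big\langle\partial_nY,(T-t)g-\tfrac12\tilde g\big\rangle\,dt+\tfrac12\big(Y_t(T),Y(T)\big).
$$

By (3.4) the integral equals $\int_0^T(T-t)|v|^2dt=(M_0g,g)$ plus a form with bounded kernel. Also by (3.4), $E(t)\le C\|v\|^2$. So $v\mapsto Y_t(T)$ is bounded into $L^2(\Omega)$, and $v\mapsto Y(T)$ is bounded into $H^1(\Omega)$. The last term is therefore compact. $\square$

This completes the proof of Theorem 3.3.

## 4. Optimal control problems

### 4.1. Dirichlet control with a compact input operator

For (1.1), (1.2) we take $M=R^*M_0R$, with $M_0$ from (3.1). We call the delays *commensurable* if they are integer multiples of one number $\ell_0>0$. This holds for intervals and cubes. It also holds whenever there are no delays, in which case $\|M\|=T\|R\|^2$.

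**Theorem 4.1.** *Let Assumption 3.1 hold and let $R$ be compact. For problem (1.1), (1.2) the following statements are true.*

*(a) For every $\alpha>0$ and every $u_0\in U$, Algorithm 2.4 converges q-superlinearly to the optimal control.*

*(b) If the delays are commensurable and $\alpha>\|M\|$, the unmodified method (2.1) converges locally and r-superlinearly.*

*(c) If $R\ne0$, the smoothing property (1.3) fails.*

*Proof.* (a) The operator $K=H-M$ is compact by Theorem 3.3. By (3.1) there is a finite set $S\subset\mathbb R$ such that

$$
\|(M_0Ru)(t)\|_{L^2(\partial\Omega)}\le C\sum_{a\in S}\|u(t+a)\|_{L^2(\Lambda)},
$$

where $u$ is extended by zero. If $u$ ranges over an equi-integrable set, the right-hand sides are equi-integrable in $L^2(0,T)$ by Lemma 2.7(a). The image of the unit ball under $R^*$ is relatively compact. By Lemma 2.7(b) the functions $Mu$ are equi-integrable. So Assumption 2.3 holds, and Theorem 2.5 applies.

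(b) Write $t=s+j\ell_0$ with $s\in\omega_0=(0,\ell_0)$, taking $\ell_0=T$ if there are no delays. This identifies $\omega$ with a subset of $\omega_0\times F$, where $F=\{0,\dots,\lceil T/\ell_0\rceil-1\}\times\Lambda$. The operators $W$ and $R$ do not change $s$, so $M$ acts separately for each $s$. For $\|g\|\le1$, every component of $M(s)g$ lies in the image of a fixed ball under $R^*$. Thus Assumption 2.8 holds, and Theorem 2.9 applies.

(c) Choose $\varphi$ with $R\varphi\ne0$ and put $u_\delta=\delta^{-1/2}\chi_{(0,\delta)}(t)\varphi$. As $\delta\to0$, these functions tend to zero weakly in $L^2$ and strongly in $L^{r'}$ for $1\le r'<2$. By (3.1) and the compactness of $K$, we have $\liminf(Hu_\delta,u_\delta)>0$. This is impossible if $H:L^2\to L^r$ is bounded for some $r>2$. $\square$

An iteration in (a) consists of one linear system, a bounded number of state and adjoint solves, and the model problem (2.4), which involves no differential equation. If $\Lambda$ is finite and the delays are commensurable, (2.4) splits into independent quadratic programs of bounded finite size. In the next situation it has a closed-form solution.

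**Corollary 4.2.** *Let Assumption 3.1 hold with no delays, for instance in case (S). Let the controls be piecewise constant in space on a fixed finite partition of $\partial\Omega$, with the norm of $L^2(\Sigma)$. Consider the primal-dual active set method with $\lambda_k=q(u_k)-\alpha u_k$ and*

$$
\mathcal A^b_{k+1}=\{\lambda_k+c\,(u_k-u_b)>0\},\qquad\mathcal A^a_{k+1}=\{\lambda_k+c\,(u_k-u_a)<0\}.
$$

*With $c(t)=\alpha+T-t$ it converges locally and q-superlinearly for every $\alpha>0$. With $c=\alpha$ it converges locally and r-superlinearly if $\alpha>T$.*

*Proof.* Let $\Lambda$ be the set of cells, weighted by their measures. Then $R$ is an isometry of finite rank, and $M$ is multiplication by $\mu=T-t$. For $c=\alpha+\mu$ put $w=u_k+\lambda_k/c$. The solution of (2.4) is $P(w)$, and

$$
\zeta_\infty(u_k)=w+\tfrac\mu\alpha\,(w-P(w)).
$$

So $\zeta_\infty(u_k)$ and $w$ determine the same active sets, and Theorem 2.5 gives the first claim. The second is Theorem 4.1(b). $\square$

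### 4.2. Dirichlet control in one space dimension

Let $\Omega=(0,1)$, $U=L^2(\Sigma)$ and $R=I$. This is problem (4.6) of [9] with the tracking functional. Put $N=\lceil T\rceil$, and let $\alpha_T$ be the largest eigenvalue of

$$
A=\big(T-\max\{i,j\}\big)_{0\le i,j<N}.
$$

In particular, $\alpha_T=T$ for $T\le1$.

**Theorem 4.3.** *Let $\Omega=(0,1)$, $R=I$ and $T>0$.*

*(a) For every $\alpha>0$, Algorithm 2.4 converges globally and q-superlinearly. Problem (2.4) splits into quadratic programs with at most $N$ unknowns.*

*(b) If $\alpha>\alpha_T$, then (2.1) converges locally and r-superlinearly for all data.*

*(c) If $\alpha<\alpha_T$, there are piecewise constant bounds $u_a<0<u_b$ such that, for $f=y_d=0$ and $y_0=y_1=0$, every $L^2(\Sigma)$ neighbourhood of $u^*=0$ contains a cycle of (2.1) of period two.*

*Proof.* The set $\Sigma$ is, up to a null set, the disjoint union of the chains

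$$
\big(s+j,\ (x+j)\bmod2\big),\quad 0\le j<T-s,
$$

indexed by $0<s<\min\{1,T\}$ and $x\in\{0,1\}$. On each chain, $w=(I-W)^{-1}u$ is given by $w_j=\sum_{i\le j}(-1)^{j-i}u_i$. By (3.1), $M$ acts on the chain by the matrix

$$
M(s)_{ij}=(-1)^{i+j}\big(T-s-\max\{i,j\}\big).
$$

After conjugation by $\operatorname{diag}((-1)^j)$, its entries are positive and bounded by those of $A$, and it tends to $A$ as $s\downarrow0$. Hence $\|M\|=\alpha_T$. Parts (a) and (b) now follow from Theorem 4.1.

For (c), let $\psi$ be a positive eigenvector of $A$ for $\alpha_T$, and set $u_b(t,x)=-u_a(t,x)=\psi_{\lfloor t\rfloor}$. For $0<\delta<T-N+1$, let $E$ be the union of the chains with $x=0$ and $s<\delta$. Let $v=(-1)^j\psi_j$ at the $j$th point of these chains, and $v=0$ outside $E$. Let $h$ vanish on $E$ and solve

$$
\alpha h+H(v+h)=0\quad\text{on }\Sigma\setminus E.
$$

The operator $M$ commutes with $\chi_E$, and $K$ has a bounded kernel by Lemma 3.4. Therefore $\|h\|\le\|Kv\|/\alpha\le C\delta$, and $\|K(v+h)\|_\infty\le C\delta$. Outside $E$ we have $(\alpha+M)h=-K(v+h)$. The chains have at most $N$ points, so $\|h\|_\infty\le C\delta$.

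For $u_0=v+h$ we obtain, uniformly in the point,

$$
\frac{q(u_0)}\alpha=-\frac{\alpha_T}\alpha\,v+O(\delta)\ \text{ on }E,\qquad\frac{q(u_0)}\alpha=h=O(\delta)\ \text{ on }\Sigma\setminus E.
$$

Since $\alpha_T>\alpha$, for small $\delta$ the next inactive set is $\Sigma\setminus E$, and the next iterate equals $-v$ on $E$. By linearity $u_1=-u_0$, and by symmetry $u_2=u_0$. Finally, $0<\|u_0\|\le C\sqrt\delta$. $\square$

**Remark 4.4.** Theorem 4.3 makes no statement about (2.1) for $\alpha=\alpha_T$. The example of [9, Section 4.3] has $T=1$ and control at one endpoint. There $R$ is an isometry of rank one and there are no delays. By the proof of Corollary 4.2, the choice $c(t)=\alpha+1-t$ gives local q-superlinear convergence in that example for every $\alpha>0$.
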